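# The Width Cost of Task Uncertainty in In-Context Learning of Exponential-Family Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many shared query features an in-context classifier needs to approach Bayes accuracy at a fixed context length. For $K$ classes with a $d$-dimensional sufficient statistic, we prove a gap under mild assumptions: either $d+K-1$ features are exact, or no finite width is exact and the error decays at most exponentially in the width. An integer $\kappa\le d$, read from the curvature of the complex zeros of the marginal likelihood, decides between the cases. When $\kappa\ge1$, error $\varepsilon$ requires order $\log^{\kappa}(1/\varepsilon)$ features, in squared score error and in log loss. With bounded queries, this order is optimal for every finite task pool. For Gaussian classes and almost every pool of $J$ tasks, the optimal width under the model's own query distribution is $\Theta\big((\log(1/\varepsilon))^{\frac32\min(d,J-1)}\big)$. The same law holds for Gaussian-mixture priors.

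## 1 INTRODUCTION

In-context learning is often modeled as Bayesian inference over a latent task (Xie et al., 2022), with a prior given by a finite pool (Raventós et al., 2023) or a Gaussian mixture (Lin and Lee, 2024). Anonymous (2027), called the source paper below, considers classifiers that combine $m$ shared query features with context-dependent weights. It identifies the best squared score error with a spectral tail. It also shows that monomials of degree at most $r$ in the sufficient statistic give error $O(n^{-2r})$ as the context length $n$ grows. We hold the context length fixed and ask:

*Can the effect of task uncertainty be absorbed by finitely many extra features, and if not, what sets the price of further accuracy?*

This question concerns the approximate rank of a matrix of scores, as does the softmax bottleneck (Yang et al., 2018). The closest quantitative results are about analytic kernels. Little and Reade (1984) and Webb (2025) give exponential upper bounds in one variable. Volkov (2023) gives the upper bound $\exp(-cm^{1/d})$ on bounded domains and shows that some kernel attains it. Such results give no lower bound for a prescribed Bayes rule. Eigenvalue asymptotics for individual convolution kernels (Widom, 1964) require control of a Fourier transform, which we do not have for a general prior.

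We obtain lower bounds from the geometry at one complex singular point, however far it lies from the real inputs. They apply to arbitrary measurable features. They also cover log loss with unbounded queries, where the source paper notes that its lower comparison is vacuous.

## 2 PROBLEM SETUP

**Setup.** We use the model of the source paper. A task has parameters $\theta=(\eta_1,\dots,\eta_K)\in\mathbb R^{Kd}$ and class probabilities $\pi_k>0$, with $K\ge2$. Class $k$ has density $h(x)\exp\{\eta_k^\top T(x)-A(\eta_k)\}$ on a standard Borel space. The context $C$ contains $n\ge1$ examples per class, and $S\in\mathbb R^{Kd}$ lists the sums of $T$ within classes. The prior on $(\theta,\pi)$ need not have a density or independent coordinates.

A width-$m$ learner has scores $\widehat z_k=w_k(C)^\top\phi(x)+b_k(C)$ with $\phi(x)\in\mathbb R^m$, and probabilities $\widehat p=\operatorname{softmax}(\widehat z)$. Let $p$ be the Bayes probabilities given $(C,x)$, and let $z$ be their logarithms centered across classes. Define

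$$\mathcal R_m=\inf_{\phi,w,b}\mathbb E_C\mathbb E_{X\sim\nu}\|z-\widehat z\|^2,\qquad \mathcal L_m=\inf_{\phi,w,b}\mathbb E\,\mathrm{KL}(p\,\|\,\widehat p).$$

In $\mathcal R_m$ the query is drawn independently from a reference law $\nu$. For square-integrable scores, Theorem 1 of the source paper gives $\mathcal R_m=\sum_{j>m}\lambda_j$, where $\lambda_j$ are the eigenvalues of its score operator $\mathcal K_n$. In $\mathcal L_m$ the context and query come from the same task, so $\mathcal L_m$ is the least excess log loss over the Bayes rule.

Let $E_k:\mathbb R^d\to\mathbb R^{Kd}$ insert a vector into block $k$, and put

$$Z_k(u)=\mathbb E\Big[\pi_k\exp\Big\{\theta^\top u-n\sum_\ell A(\eta_\ell)-A(\eta_k)\Big\}\Big],\qquad P_k(s,t)=Z_k(s+E_kt).$$

When $S=s$ and $T(x)=t$, Bayes' rule gives $p_k\propto P_k(s,t)$. Hence

$$z_k-z_\ell=F_{k\ell}(s,t):=\log\frac{P_k(s,t)}{P_\ell(s,t)}.$$

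Throughout, $B$ and $c$ denote positive constants that may change between lines. They may depend on the model and on $n$, but never on the width. We always assume the following.

* **(A1)** $Z_k(u)\le\exp\{B(1+\|u\|^2)\}$ for all real $u$ and all $k$.
* **(A2)** The distributions of $T$ under the base measure and under $\nu$ each dominate a positive multiple of Lebesgue measure on some ball.

Condition (A1) holds for every prior if $\nabla^2A\succeq\alpha I$ with $\alpha>0$, as in Theorem 3 of the source paper. It holds for every family if the prior is sub-Gaussian.

## 3 EXACT WIDTH AND COMPLEX ZEROS

By (A1), each $P_k$ extends to an entire function. It is positive at real points but may have complex zeros, like the partition functions studied by Yang and Lee (1952). Let $\mathcal Z_{k\ell}$ be the hypersurface of zeros and poles of $P_k/P_\ell$ after common factors are cancelled. Near a smooth point, write it as $\{f=0\}$ with $\nabla f\ne0$, and form

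$$\begin{pmatrix}0&\nabla_tf^\top\\ \nabla_sf&\nabla_s\nabla_t^\top f\end{pmatrix}.\tag{1}$$

This is a complex version of the rotational curvature matrix of Phong and Stein (1986). Its rank does not depend on the choice of $f$. Define $\kappa+1$ as its largest rank over all smooth points and all $k\ne\ell$, with $\kappa=0$ if every $\mathcal Z_{k\ell}$ is empty. Then $0\le\kappa\le d$.

**Theorem 1.** *If $\kappa=0$, then $\mathcal R_m=\mathcal L_m=0$ for $m\ge d+K-1$. If $\kappa\ge1$, then for every $m\ge1$,*

$$\min(\mathcal R_m,\mathcal L_m)\ge\exp(-Bm^{1/\kappa}).$$

A known task needs at most $d$ features. Task uncertainty therefore adds at most $K-1$ features to this count, or infinitely many. The gap is also quantitative: an error that decays faster than every exponential in $m$ is already zero at width $d+K-1$.

For independent classes, the exact case has a simple description.

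**Corollary 2.** *Suppose $\pi$ is fixed and the $\eta_k$ are independent with laws $\rho_k$. Let $\mu_k\propto e^{-(n+1)A}\rho_k$.*

1. *$\kappa=0$ if and only if every $\mu_k$ is Gaussian, possibly degenerate.*
2. *If some $\mu_k$ is orthogonally invariant and not Gaussian, then $\kappa=d$.*
3. *If the $\rho_k$ have densities and finite width is exact at two different context lengths, then $A$ is quadratic and every $\rho_k$ is Gaussian.*

Consider the source paper's bimodal family, with $A(\eta)=\eta^2/2+\log\cosh2\eta$. Under its standard normal prior, no finite width is exact at any length. Under the prior proportional to $e^{-\eta^2/2}\cosh^{n_0+1}(2\eta)$, one feature is exact at length $n_0$, and no finite width is exact at any other length.

## 4 OPTIMAL WIDTH FOR BOUNDED QUERIES

For upper bounds we add one condition.

* **(A3)** Each $\nabla^2\log Z_k$ is bounded on $\mathbb R^{Kd}$.

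This Hessian is a posterior covariance, so (A3) holds for bounded priors. By the Brascamp–Lieb inequality, it also holds for large $n$ under the hypotheses of the source paper's Theorem 3.

**Theorem 3.** *Assume (A3) and $\kappa\ge1$, and let $T$ be bounded under $\nu$. Monomials in $T$ achieve error at most $B\exp(-cm^{1/d})$. If $\kappa=d$, or if the prior has finite support, then*

$$\mathcal R_m=\exp\{-\Theta(m^{1/\kappa})\}\qquad(m\to\infty).$$

*The same statements hold for $\mathcal L_m$ when $T$ is bounded under the base measure.*

Thus $\kappa$ is the exact width exponent for every finite pool, including pools with symmetries or cancellations between classes. When $\kappa=d$, optimal features save at most a constant factor in width over monomials. This includes every case with $d=1$ and the isotropic case of Corollary 2.

## 5 OPTIMAL WIDTH FOR GAUSSIAN CLASSES

With unbounded queries, higher accuracy also requires fitting the scores on a larger region. For Gaussian classes we can determine the combined cost.

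**Theorem 4.** *Let class $k$ be $\mathcal N(\eta_k,I_d)$, let $\pi$ be fixed, and let*

$$\theta\sim\sum_{j=1}^J\gamma_j\,\mathcal N(\theta^j,\sigma^2I),\qquad J\ge2,\quad\gamma_j>0,\quad\sigma\ge0.$$

*Let $\nu$ be the task-averaged query law or a nondegenerate Gaussian. For Lebesgue-almost every $(\theta^1,\dots,\theta^J)$ and every $n\ge1$, we have $\kappa=\min(d,J-1)$, and each of $\mathcal L_m$, $\mathcal R_m$ and $\lambda_m$ is*

$$\exp\{-\Theta(m^{2/(3\kappa)})\}\qquad(m\to\infty).$$

The least width giving excess log loss $\varepsilon$ is therefore $\Theta(\log^{3\kappa/2}(1/\varepsilon))$. The case $\sigma=0$ is a pool of $J$ tasks. With two binary tasks, two features suffice if the task is revealed, while inferring it requires order $\log^{3/2}(1/\varepsilon)$ features. Each further task raises the exponent by $3/2$ until $J=d+1$. A longer context changes only the constants.

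The upper bound uses separate polynomials on small cubes. The lower bound shows that sharing features between distant cubes saves at most a constant factor. Global monomials are less efficient.

**Corollary 5.** *In Theorem 4, take $\nu=\mathcal N(0,I_d)$. The monomials of degree at most $r$ have squared score error at least $e^{-B\sqrt r}$ for infinitely many $r$.*

For $J>d$, the source paper's construction thus uses at least order $\log^{2d}(1/\varepsilon)$ features along a sequence of accuracies, whereas order $\log^{3d/2}(1/\varepsilon)$ suffices.

## 6 LIMITS OF THE RESULTS

The constants are not uniform in $n$, $d$ or the prior. Condition (A2) excludes discrete statistics and statistics confined to a curve, such as $(x,x^2)$. We do not claim that Theorem 1 is sharp outside the cases in Theorem 3. No experiments are reported.

# Supplementary Materials

## A PROOFS

Write $\omega=(s,t)$. For an irreducible component $\Gamma$ of $\{P_k=0\}$, let $\kappa(\Gamma)+1$ be the largest rank of (1) at its smooth points. This rank is attained on a dense open subset of $\Gamma$.

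Local equations of $\Gamma$ can be taken to depend only on $s+E_kt$, so $\nabla_sf\ne0$ at smooth points. Consequently, $\kappa(\Gamma)=0$ exactly when $\nabla_tf$ vanishes on $\Gamma$, that is, when $\Gamma$ is invariant under all translations in $t$.

### A.1 Differential equations from invariant zeros

The first lemma is a variant of Hadamard's theorem on zero-free entire functions.

**Lemma 6.** *Let $P,\widetilde P$ be entire, positive at real points, and bounded in modulus by $\exp\{B(1+\|\omega\|^2)\}$. Let $v_1,\dots,v_q$ be vectors, with $q\ge3$. Suppose each component of the zeros and poles of $P/\widetilde P$ is invariant under translation by some line $\mathbb Cv_i$. Then $\partial_{v_1}\cdots\partial_{v_q}\log(P/\widetilde P)=0$.*

*Proof.* Put $\psi=\log|P/\widetilde P|^2$ and $G=\partial_{v_1}\cdots\partial_{v_q}\psi$, using Wirtinger derivatives of distributions. Locally, $P/\widetilde P$ is a nonvanishing holomorphic function times integer powers of equations of the components. Each equation can be chosen constant along one $v_i$, so it contributes nothing to $G$. Hence $G$ is entire, and at real points it equals the derivative in the statement.

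The function $\log|P|$ is subharmonic. On the ball of radius $R$ about $0$ it is at most $B(1+R^2)$, and its mean is at least $\log P(0)$. The same holds for $\widetilde P$, so the mean of $|\psi|$ is $O(R^2)$. Test $G$ against a radial bump of integral one and radius $R$ centered at $\omega$. The mean value property and integration by parts give $G(\omega)=O(R^{2-q})$. Let $R\to\infty$. □

### A.2 From a singular point to a width lower bound

Fix $F=F_{k\ell}$ and one of the two risks, together with its law of $(C,X)$. Fix also the following data:

* a closed real cube $Q$, a complex point $\omega_*$, and a bounded connected open set $\Omega\subset\mathbb C^{Kd+d}$ containing both;
* a holomorphic $f$ near $\omega_*$ such that, at $\omega_*$, we have $f=0$, $\nabla_sf\ne0$, $\nabla_tf\ne0$, and (1) has rank $\kappa+1$;
* an entire $\Pi$ with no zeros on $Q$, equal near $\omega_*$ to $f^g$ times a nonvanishing function, where $g\ge1$;
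* a nonzero integer $b$ and a constant $B_0$.

**Proposition 7.** *There is a constant $B$, depending only on these data, with the following property. Let $r\ge1$ and $N\le e^{B_0r}$. For real shifts $s^{(i)},t^{(i)}$, $1\le i\le N$, put $F^{ii'}(s,t)=F(s+s^{(i)},t+t^{(i')})$. Suppose that, for all $i,i'$:*

1. *$\Pi\nabla F^{ii'}$ is holomorphic on $\Omega$, with norm at most $e^{B_0r}$.*
2. *$\nabla F^{ii'}-b\,\mathbf 1_{i=i'}\nabla f/f$ is holomorphic near $\omega_*$.*
3. *On $Q+(s^{(i)},t^{(i')})$, all Bayes probabilities are at least $e^{-B_0r}$, and the law of $(S,T)$ dominates $e^{-B_0r}$ times Lebesgue measure.*

*Then the risk is at least $e^{-Br}$ whenever $m<NM/2$, where $M=\binom{\kappa+r}{r}-1$.*

Detecting singularities through determinants of Taylor coefficients goes back to Hadamard. The anisotropic rescaling in Step 1 is borrowed from the boundary analysis of Bergman kernels.

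*Proof.* Extend the first row of (1) to a row basis and the first column to a column basis. Their intersection is invertible. This selects $\kappa$ coordinates of $s$ and $\kappa$ coordinates of $t$. Using derivatives in these coordinates, define the square matrix of size $D=NM$,

$$H(\omega)_{(i,\alpha),(i',\beta)}=\frac{\partial_s^\alpha\partial_t^\beta F^{ii'}(\omega)}{\alpha!\,\beta!},\qquad1\le|\alpha|,|\beta|\le r.$$

**Step 1: the determinant near the singular point.** Freeze the unselected coordinates at $\omega_*=(s_*,t_*)$. A coordinate change in $s$, or in $t$, acts block triangularly on Taylor coefficients of degrees $1,\dots,r$. The determinant of this action is the Jacobian determinant raised to the power $\sum_\alpha|\alpha|/\kappa\le rM$. Fixed coordinate changes therefore alter $|\det H|$ by a factor between $e^{-BrD}$ and $e^{BrD}$. Changes with Jacobian determinant $\pm1$ at the base point leave it unchanged.

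Choose coordinates $u=(u_1,u')$ and $v=(v_1,v')$ centered at $s_*$ and $t_*$, with $u_1=f(s,t_*)$ and $v_1=f(s_*,t)$. Then $f-u_1-v_1$ vanishes when $u=0$ or $v=0$. Invertibility of the selected submatrix says that its bilinear part in $(u',v')$ is nondegenerate. After a linear change of $u'$,

$$f=u_1+v_1+u'^\top v'+\text{terms of weight at least }3,$$

where $u_1,v_1$ have weight two and the other coordinates have weight one.

Let $\omega_\delta$ be the point $u=(\delta,0)$, $v=0$, so that $f(\omega_\delta)=\delta$. For $\delta>0$, substitute

$$u=\big(\delta(1+x_1),\sqrt\delta\,x'\big),\qquad v=\big(\delta y_1,\sqrt\delta\,y'\big).$$

This multiplies the determinant by $\delta^{N\chi}$, where $\chi=\sum_\alpha(\alpha_1+|\alpha|)\le2rM$. Let $\delta\to0$ with $r$ and $N$ fixed. By condition 2, the off-diagonal blocks tend to zero. Each diagonal block tends to the coefficient matrix of

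$$b\log(1+x_1+y_1+x'^\top y').$$

Set $\widetilde x=x/(1+x_1)$ and $\widetilde y=(y_1,-y')/(1+y_1)$. Both changes have Jacobian determinant $\pm1$ at zero, and

$$1+x_1+y_1+x'^\top y'=(1+x_1)(1+y_1)(1-\widetilde x^\top\widetilde y).$$

The first two factors contribute no mixed coefficients to the logarithm. The third gives

$$\log(1-\widetilde x^\top\widetilde y)=-\sum_{|\alpha|\ge1}\frac{(|\alpha|-1)!}{\alpha!}\,\widetilde x^\alpha\widetilde y^\alpha.$$

This coefficient matrix is diagonal, with entries of modulus at least $1/r$ for $|\alpha|\le r$. Thus the following limit exists and satisfies

$$\lim_{\delta\downarrow0}\delta^{N\chi}|\det H(\omega_\delta)|\ge e^{-BrD}.\tag{2}$$

**Step 2: transfer to a real point.** Fix a connected open $\Omega'\Subset\Omega$ containing $Q$ and $\omega_*$. For $\omega\in\Omega'$ with $\Pi(\omega)\ne0$, the polydisc of radius $c|\Pi(\omega)|$ about $\omega$ lies in $\Omega$, and $|\Pi|\ge|\Pi(\omega)|/2$ on it. Condition 1 and Cauchy's estimates give

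$$\left|\frac{\partial^\gamma F^{ii'}(\omega)}{\gamma!}\right|\le Be^{B_0r}\,(c|\Pi(\omega)|)^{-|\gamma|},\qquad|\gamma|\ge1.\tag{3}$$

Hence $G=\det(\Pi^{2r}H)$ is holomorphic on $\Omega'$. Since $\log D\le Br$, it satisfies $|G|\le e^{BrD}$.

The curve $\omega_\delta$ is holomorphic in $\delta$. By (2), the coefficient of $\delta^{2rDg-N\chi}$ in $G(\omega_\delta)$ has modulus at least $e^{-BrD}$. Cauchy's estimate on a fixed small circle gives

$$\max_{|\delta|=\delta_0}|G(\omega_\delta)|\ge e^{-BrD}.$$

Let $Q'$ be the concentric cube with half the side of $Q$. A real cube is not pluripolar. The two-constants theorem (Klimek, 1991, Section 4.5) therefore gives, for each compact $E\subset\Omega'$, a number $\vartheta\in(0,1)$ such that every bounded holomorphic $G$ satisfies

$$\sup_E|G|\le\Big(\sup_{Q'}|G|\Big)^{\vartheta}\Big(\sup_{\Omega'}|G|\Big)^{1-\vartheta}.$$

Take $E$ to be the image of the circle. We obtain a real $\omega_0\in Q'$ with $|\det H(\omega_0)|\ge e^{-BrD}$.

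By (3), every singular value of $H(\omega_0)$ is at most $e^{Br}$. Their product is $|\det H(\omega_0)|$, so at $\omega=\omega_0$,

$$\sigma_{\lceil D/2\rceil}(H(\omega))\ge e^{-Br}.\tag{4}$$

The derivatives of $H$ on $Q$ are also at most $e^{Br}$. After increasing $B$, (4) therefore holds on a real cube $Q_r$ about $\omega_0$ whose side is $e^{-B'r}$, for a large constant $B'$.

**Step 3: from derivatives to values.** Fix $\omega\in Q_r$ and a small constant $\Delta$. Form a grid by adding offsets from $\{0,\Delta/(3r),\dots,\Delta\}$ to each selected coordinate. Include its translates by all $(s^{(i)},t^{(i')})$. This is a product of a set of context statistics and a set of query statistics, and it has at most $e^{Br}$ points. Choose one context for each context statistic and one query for each query statistic.

On each translate, interpolate $\widehat F=\widehat z_k-\widehat z_\ell$ with degree $3r$ in each selected coordinate. Let $\widehat H$ collect the coefficients indexed as in $H$. Coefficient extraction acts separately on contexts and queries. It removes the bias because $|\beta|\ge1$. Hence $\operatorname{rank}\widehat H\le m$.

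For the nodes $0,1/L,\dots,1$, the absolute coefficients of all Lagrange polynomials sum to at most

$$\sum_{j=0}^L\frac{(2L)^L}{j!(L-j)!}\le(4e)^L.$$

Interpolation reproduces the Taylor polynomial of $F^{ii'}$ of total degree $3r$. By (3), the Taylor remainder on the grid is at most $(B\Delta)^{3r}$. Therefore

$$\|H(\omega)-\widehat H\|\le D\,\Delta^{-2r}(4e)^{6\kappa r}\Big[(B\Delta)^{3r}+\max_{\rm grid}|F-\widehat F|\Big],$$

with $B$ independent of $\Delta$. The contribution of the first term is at most $(B\Delta)^r$ for a larger $B$. Choose $\Delta$ so that this is below half the bound (4) for every $r$. If $m<D/2$, the left side is at least the singular value in (4). Consequently

$$\sum_{\rm grid}\min\{1,|F-\widehat F|^2\}\ge e^{-Br}.\tag{5}$$

**Step 4: averaging.** Under either law of $(C,X)$, conditionally on $(S,T)=(s,t)$, the context and query are independent. Their conditional laws depend only on $s$ and only on $t$, respectively. For the generative law, this holds because its density relative to the product of base measures is a function of $(S,T)$.

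Draw the contexts and queries in Step 3 independently from these conditional laws. Take expectations in (5) and integrate over $\omega\in Q_r$. Each grid point ranges over a translate of $Q_r$ inside a cube from condition 3. There are at most $e^{Br}$ grid points, and $Q_r$ has volume at least $e^{-Br}$. Thus, with $\mathcal D$ the union of those cubes,

$$\mathbb E\big[\mathbf 1_{(S,T)\in\mathcal D}\min\{1,|F-\widehat F|^2\}\big]\ge e^{-Br}.$$

For squared error, use $\|z-\widehat z\|^2\ge|F-\widehat F|^2/2$. For log loss, put $p_0=e^{-B_0r}$. On $\mathcal D$, either $\|p-\widehat p\|_1\ge p_0/2$ or $|F-\widehat F|\le2\|p-\widehat p\|_1/p_0$. Pinsker's inequality then gives

$$\mathrm{KL}(p\,\|\,\widehat p)\ge\frac{p_0^2}{8}\min\{1,|F-\widehat F|^2\}.\qquad\square$$

### A.3 Proof of Theorem 1

*Proof.* Suppose $\kappa=0$. Every component of $\mathcal Z_{kK}$ is invariant under translations in $t$. By Lemma 6, all third derivatives of $F_{kK}$ that involve a $t$ derivative vanish. Hence

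$$F_{kK}(s,t)=F_{kK}(s,0)+t^\top a_k(s)+t^\top U_kt,\tag{6}$$

with $a_k$ affine and $U_k$ constant. The coordinates of $T$ and the $K-1$ quadratic forms $T^\top U_kT$ represent all scores.

Suppose $\kappa\ge1$. Choose a component $\Gamma$ of some $\mathcal Z_{k\ell}$ with $\kappa(\Gamma)=\kappa$. A generic $\omega_*\in\Gamma$ is smooth, attains this rank, has $\nabla_tf\neq0$, and lies on no other component of $\{P_kP_\ell=0\}$.

Apply Proposition 7 with $\Pi=P_kP_\ell$, with $b$ the order of $P_k/P_\ell$ along $\Gamma$, and with $N=1$ and zero shifts. Take $\Omega$ to be a large ball. A cube satisfying condition 3 exists by (A2), because convolution and exponential tilting preserve domination of Lebesgue measure on some ball. The least $r$ with $M>2m$ satisfies $r\le Bm^{1/\kappa}$. □

### A.4 Proof of Corollary 2

*Proof.* Put $M_{k,j}(u)=\mathbb E\exp\{\eta_k^\top u-jA(\eta_k)\}$. Then

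$$\frac{P_k}{P_\ell}=\frac{M_{k,n+1}(s_k+t)\,M_{\ell,n}(s_\ell)}{M_{\ell,n+1}(s_\ell+t)\,M_{k,n}(s_k)}.$$

If $\kappa=0$, (6) shows that $\nabla_{s_k}\nabla_t^\top F_{k\ell}=\nabla^2\log M_{k,n+1}(s_k+t)$ is constant. So $\mu_k$ is Gaussian. Conversely, Gaussian laws $\mu_k$ give quadratic scores, and Theorem 1 forces $\kappa=0$.

If $\mu_k$ is orthogonally invariant, then $M_{k,n+1}(u)=\Phi(u^\top u)$. By (A1), $\Phi$ is entire of order at most one. If it had no zeros, Hadamard's theorem would make $\mu_k$ Gaussian. So it has a zero $a$, and $a\ne0$ because $\Phi(0)>0$.

The quadric $(s_k+t)^\top(s_k+t)=a$ is not cancelled by the denominator, since $s_k$ and $s_\ell+t$ vary freely on each of its components. With $u=s_k+t$, the matrix (1) contains $2\begin{pmatrix}0&u^\top\\u&I\end{pmatrix}$, whose determinant is $-2^{d+1}a\neq0$. Thus $\kappa=d$.

For the last claim, the ratio of the two Gaussian densities $\mu_k$ is proportional to $e^{(n-n')A}$. Hence $A$ is quadratic, and then $\rho_k$ is Gaussian. □

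### A.5 Two lemmas on Laplace transforms

**Lemma 8.** *Let $Z$ be the Laplace transform of a positive measure, with $\nabla^2\log Z\preceq bI$ at all real points. For every real $u$, the function*

$$v\mapsto\log Z(u+v)-\log Z(u)-v^\top\nabla\log Z(u)$$

*is holomorphic on $\|\operatorname{Im}v\|<b^{-1/2}$ and bounded there by $B(1+\|v\|^2)$, uniformly in $u$.*

*Proof.* For real $x,y$, the quantity $e^{-iy^\top\nabla\log Z(x)}Z(x+iy)/Z(x)$ is the characteristic function of a centered law with covariance at most $bI$. In the stated range it is within $b\|y\|^2/2<1/2$ of one, so it has a bounded logarithm. Take $x=u+\operatorname{Re}v$ and use the real Hessian bound between $u$ and $x$. □

**Lemma 9.** *Let $\Gamma$ be an irreducible component of the zero set of a finite sum*

$$\Sigma(s,t)=\sum_ja_j\exp\{\xi_j^\top(s+E_kt)\},\qquad a_j>0,\quad\xi_j\in\mathbb R^{Kd}.$$

*There is a partition of the indices such that the sub-sum over each block vanishes on $\Gamma$, and*

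$$W=\{v\in\mathbb C^d:(\xi_j-\xi_{j'})^\top E_kv=0\text{ whenever }j,j'\text{ share a block}\}$$

*has codimension at most $\kappa(\Gamma)$. Moreover, $\Gamma$ is invariant under translation of $t$ by $W$.*

*Proof.* We use the linearity of Gauss fibers (Griffiths and Harris, 1979, Section 2). It states that, where the second fundamental form of a complex hypersurface has locally constant rank, the affine space through a point along the null space of that form lies locally in the hypersurface.

Write $f=\zeta(u)$ with $u=s+E_kt$, and work on an open set where this rank is constant for $\{\zeta=0\}$. A vector $(a,v)$ is in the kernel of (1) exactly when

$$\nabla\zeta^\top E_kv=0,\qquad\nabla^2\zeta\,E_kv=-a\nabla\zeta.$$

These equations put $E_kv$ in the null space of the second fundamental form. The resulting vectors $v$ form a space $W_u$ of dimension at least $d-\kappa(\Gamma)$. Therefore $\Sigma(s,t+v)=0$ for small $v\in W_u$, and hence for all $v\in W_u$.

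Group the indices according to the restriction of $\xi_j^\top E_k$ to $W_u$. Distinct exponentials are linearly independent, so each block sum vanishes at $u$. The associated space $W$ contains $W_u$. There are finitely many partitions, so one occurs on a subset of positive measure in $\Gamma$. By irreducibility, its block sums vanish on all of $\Gamma$.

Translation by $v\in W$ multiplies each block sum by a scalar. It therefore maps $\Gamma$ to a component of $\{\Sigma=0\}$. For small $v$ this component is $\Gamma$, as one sees near a point lying on no other component. Iteration gives invariance for all $v\in W$. □

### A.6 Proof of Theorem 3

*Proof.* The lower bounds follow from Theorem 1. For the upper bounds we use Taylor truncation after a change of variable, as in Barvinok (2016).

Let $F=F_{k\ell}$, and let $F^{[j]}(s,t)$ be its homogeneous Taylor component of degree $j$ in $t$ at $t=0$. By Lemma 8,

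$$\psi(\zeta)=F(s,\zeta t)-F^{[0]}(s,t)-\zeta F^{[1]}(s,t)$$

is holomorphic and bounded on a fixed rectangle $(-1,2)+i(-c,c)$. The bound is uniform over real $s$ and bounded real $t$.

Let $\varphi$ map the unit disc conformally onto this rectangle, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry, $\varphi$ has real coefficients and $x_0=\varphi^{-1}(1)\in(0,1)$. Truncate the Taylor series of $\psi\circ\varphi$ at degree $r$ and evaluate it at $x_0$. This gives real numbers $c_{rj}$, independent of $(s,t)$, with

$$\Big|F(s,t)-\sum_{j\le r}c_{rj}F^{[j]}(s,t)\Big|\le Bx_0^r.\tag{7}$$

Since $z_k=K^{-1}\sum_\ell F_{k\ell}$, the $O(r^d)$ monomials of degree at most $r$ give uniform score error $Bx_0^r$. The inequality $\mathrm{KL}(p\|\widehat p)\le\|z-\widehat z\|^2/4$ (source paper, Theorem 11) transfers this to log loss.

Now let the prior have finite support. Lemma 9 gives a finite list of spaces $W$, defined by real equations and of codimension at most $\kappa$, such that each component of $\mathcal Z_{k\ell}$ is invariant under one of them. Let $\mathcal I\subset\mathbb R[y_1,\dots,y_d]$ be generated by all products

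$$y^\alpha\prod_W(v_W^\top y),\qquad|\alpha|=3,\quad v_W\in W\cap\mathbb R^d.$$

By Lemma 6, $q(\nabla_t)F=0$ for every $q\in\mathcal I$. The ideal is homogeneous, so the same equations hold for every $F^{[j]}(s,\cdot)$.

The degree-$j$ forms annihilated by the degree-$j$ part of $\mathcal I$ form a space of dimension $\dim(\mathbb R[y]/\mathcal I)_j$. The complex zero set of $\mathcal I$ is $\bigcup_WW^\perp$, which has dimension at most $\kappa$. Hilbert's theorem on graded quotients bounds the former dimension by $O(j^{\kappa-1})$. All approximants in (7) therefore lie in one space of dimension $O(r^\kappa)$, independent of $s$. Use a basis of the sum of these spaces over $k,\ell$ as features. □

### A.7 Proof of Theorem 4

*Proof.* Write $\theta^j=(\eta^j_1,\dots,\eta^j_K)$ and $n_{\ell k}=n+\mathbf 1_{\ell=k}$. Gaussian integration gives $P_k=e^{q_k}\Sigma_k$, where $q_k$ is a polynomial of degree at most two and

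$$\Sigma_k(s,t)=\sum_{j=1}^Ja_{jk}\exp\{\xi_{jk}^\top(s+E_kt)\},$$

$$\xi_{jk}=\left(\frac{\eta^j_\ell}{1+n_{\ell k}\sigma^2}\right)_{\ell\le K},\qquad a_{jk}=\gamma_j\exp\left\{-\sum_\ell\frac{n_{\ell k}\|\eta^j_\ell\|^2}{2(1+n_{\ell k}\sigma^2)}\right\}.$$

Put $d_*=\min(d,J-1)$. It suffices to treat one $n$, since a countable union of null sets is null. All sub-sums below are nonempty.

**Generic zeros.** For almost all centers, the vectors $E_1^\top\xi_{j1}$ have affine span of dimension $d_*$, and the vectors $(E_1-E_2)^\top\xi_{j1}$ are distinct.

Also, for almost all centers, two disjoint sub-sums of $\Sigma_1$ share no zero component. To see this, fix all centers except one, $\theta^j$, belonging to the second sub-sum. Choose a point on each of the countably many zero components of the first. At each such point, the second sub-sum is a real-analytic function of $\theta^j$. It is nonconstant, because its $j$th term is nonzero and tends to zero as $\|\theta^j\|\to\infty$. It therefore vanishes only on a null set. Fubini's theorem applies, since the exceptional set is a countable union of closed sets by upper semicontinuity of fiber dimension.

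Fix such centers. The sum $\Sigma_1$ has zeros, since otherwise Hadamard's theorem would make it a single exponential. Let $\Gamma$ be a zero component. No proper sub-sum of $\Sigma_1$ vanishes on all of $\Gamma$, since its complement would then vanish too.

No sub-sum of $\Sigma_2$ vanishes on all of $\Gamma$ either. Otherwise $\Gamma$ would be invariant under both $(E_1y,-y)$ and $(E_2y,-y)$, and hence under $((E_1-E_2)y,0)$, for every $y$. Evaluating $\Sigma_1$ along these last translations would give a vanishing combination of distinct exponentials in $y$ with nonzero coefficients, which is impossible.

Thus $\Gamma\subset\mathcal Z_{12}$, and the partition in Lemma 9 has one block. This gives $\kappa(\Gamma)\ge d_*$. Conversely, after dividing by its first term, each $\Sigma_k$ depends on $t$ through at most $d_*$ linear forms. So $\kappa\le d_*$, and $\kappa=\kappa(\Gamma)=d_*$.

**Upper bound.** Up to a polynomial of degree at most two, $\log P_k$ depends on $t$ only through its projection onto a space of dimension at most $\kappa$. Cover the ball of radius $\sqrt r$ in that space by $O(r^{\kappa/2})$ disjoint cubes of small fixed side.

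Apply Lemma 8 to the finite sum $\Sigma_k$. On each cube, a Taylor polynomial of degree $r$ in the projected coordinates has error at most $Be^{-r}$, uniformly in $s$. Take as features these monomials multiplied by the indicators of the cubes, together with all monomials in $t$ of degree at most two. The total over all classes is $O(r^{3\kappa/2})$.

Outside the cubes, use the affine Taylor polynomial of $\log\Sigma_k$ at $t=0$, whose error is at most $B\|t\|^2$. Both risks are then bounded by

$$Be^{-2r}+B\,\mathbb E\big[\|X\|^4\mathbf 1_{\|X\|\ge\sqrt r}\big]\le Be^{-cr}.$$

**Lower bound.** We construct order $r^{\kappa/2}$ shifts for which only the diagonal blocks in Proposition 7 are singular.

Let $\mathcal E$ be the union of the zero sets of all proper sub-sums of $\Sigma_1$ and all sub-sums of $\Sigma_2$. It is a proper analytic set, so its complement is connected. The complement contains all real points and a generic point $\omega_*\in\Gamma$. Fix a real cube $Q$. Choose a bounded connected open $\Omega$ containing $Q$ and $\omega_*$, with closure disjoint from $\mathcal E$. All the listed sub-sums are bounded away from zero on $\Omega$.

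In the $\kappa$-dimensional span of the vectors $E_1^\top(\xi_{j1}-\xi_{11})$, choose a lattice so coarse that every nonzero lattice vector $y$ satisfies

$$\max_j|(\xi_{j1}-\xi_{11})^\top E_1y|\ge1.\tag{8}$$

Fix a large $L$ and a small $\epsilon<1/4$, to be chosen below. Consider the finitely many linear forms $y\mapsto\xi_{jk}^\top E_\ell y$ with $k,\ell\in\{1,2\}$. Sort the lattice points of norm at most $\sqrt r$ by the values of these forms modulo $L$, using cells of side at most $\epsilon$. The number of cells is independent of $r$. Take the largest class and subtract one of its members from all of them. We obtain distinct lattice points

$$y_1,\dots,y_N,\qquad cr^{\kappa/2}\le N\le Br^{\kappa/2},\qquad\|y_i\|\le2\sqrt r,$$

at which every form is within $\epsilon$ of $L\mathbb Z$.

Use the shifts $s^{(i)}=E_1y_i$ and $t^{(i')}=-y_{i'}$. For $k=1,2$, they multiply the $j$th term of $\Sigma_k$ by

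$$\exp\{\xi_{jk}^\top(E_1y_i-E_ky_{i'})\}.$$

Divide each shifted sum by its largest multiplier. Every resulting multiplier lies in $[e^{-4\epsilon},1]$ or is at most $e^{4\epsilon-L}$. On $\Omega$, the normalized sum is thus within $B(\epsilon+e^{-L})$ of a sub-sum of $\Sigma_k$, with $B$ independent of $\epsilon$ and $L$. When $k=1$ and $i\ne i'$, (8) shows that this sub-sum is proper. When $k=1$ and $i=i'$, the shifted sum is exactly $\Sigma_1$.

Choose $\epsilon$ and $L$ so that all the normalized sums, except these copies of $\Sigma_1$, are uniformly bounded away from zero on $\Omega$. Their logarithmic gradients are then uniformly bounded. The shifted polynomials $q_k$ have gradients at most $B\sqrt r$. Conditions 1 and 2 of Proposition 7 follow with $F=F_{12}$, $\Pi=\Sigma_1$, and $b=g$ the multiplicity of $\Gamma$.

Under either law, the density of $(S,T)$ and the Bayes probabilities are at least $\exp\{-B(1+\|\omega\|^2)\}$. This gives condition 3. Both risks are therefore at least $e^{-Br}$ whenever $m<cr^{3\kappa/2}$, which matches the upper bound.

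**Eigenvalues.** For every integer $a\ge2$,

$$\lambda_{m+1}\le\mathcal R_m\le am\lambda_{m+1}+\mathcal R_{am}.$$

For a large fixed $a$, the bounds just proved give $\mathcal R_{am}\le\mathcal R_m/2$. The estimate for $\lambda_m$ follows. □

### A.8 Proof of Corollary 5

*Proof.* We use the link between Hermite coefficients and analytic continuation due to Hille (1940). Apply Cauchy's estimate, on a circle of radius $\sqrt j$, to the generating function $e^{t\zeta-\zeta^2/2}$. This bounds the $j$th orthonormal Hermite polynomial by $B(1+j)^{1/4}e^{|t|\sqrt j}$ at complex $t$.

Suppose the claim fails. For every $B$, the degree-$r$ error is then eventually below $e^{-B\sqrt r}$. The Hermite coefficients $c_\alpha(s)$ of $F_{k\ell}(s,\cdot)$ consequently satisfy

$$\sum_\alpha e^{B\sqrt{|\alpha|}}\,\mathbb E|c_\alpha(S)|<\infty\qquad\text{for every }B.$$

For almost every $s$, the Hermite series converges locally uniformly on $\mathbb C^d$. So $F_{k\ell}(s,\cdot)$ is entire, and $P_k(s,\cdot)/P_\ell(s,\cdot)$ has no zeros or poles. Lemma 6, applied in $t$ alone, shows that $F_{k\ell}(s,\cdot)$ is a polynomial of degree at most two. Finite width would then be exact, contradicting Theorem 4. □
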